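# A sharp coupling threshold for the componentwise Dinkelbach algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the componentwise Dinkelbach algorithm for minimizing a ratio $A/B$ over a product of $m$ convex subsets of Banach spaces, where $A$ is bounded below and $B$ lies between two positive constants. The parametric functions $A-\lambda B$ are assumed to have closed sublevel sets, to be strongly convex in each variable, and to have bounded mixed difference quotients with a connected coupling graph. The constants involved define a spectral radius $\rho$. If $\rho<1$, the iterates converge linearly to the global minimizer. Our main result treats the critical case $\rho=1$: every bounded sequence of iterates converges weakly to a global minimizer, and the errors in the ratio are summable. Both results hold in every Banach space, without differentiability, and for every order of updates that uses each variable infinitely often. The threshold is sharp for every choice of the constants: norm convergence can fail if $\rho=1$, and convergence can fail for smooth coercive data in finite dimensions if $\rho>1$.

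**Keywords:** Fractional optimization; Dinkelbach type algorithm; partial minimizer; weak convergence; Gauss–Seidel method

**AMS subject classifications:** 90C32; 49M37; 46N10

## 1. Introduction and preliminaries

Ratios such as cost per unit of output appear as objectives in economics, engineering and eigenvalue theory (see, e.g. Stancu-Minasian [1]). Dinkelbach's method [2] replaces the minimization of a ratio by a sequence of parametric problems. When the unknown has several components, it is natural to treat these problems one component at a time.

In what follows, $m\ge2$, $X_1,\dots,X_m$ are real Banach spaces, $D_i\subseteq X_i$ are nonempty convex sets, and $D=D_1\times\dots\times D_m$. We put $\|z\|=\max_i|z_i|$ and write $(u_i,z_{-i})$ for the point $z$ with $z_i$ replaced by $u_i$. The functions $A,B:D\to\mathbb R$ satisfy
$$\inf_DA>-\infty,\qquad 0<c\le B\le C .$$
We consider the problem
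$$f(z):=\frac{A(z)}{B(z)}\longrightarrow\min_{z\in D},\tag{P}$$
and denote its set of global minimizers by $S$. A point $z$ is a *partial minimizer* if each $z_i$ minimizes $f(\cdot,z_{-i})$ on $D_i$. We set $F_\lambda=A-\lambda B$.

For $m=2$, Günther, Orzan and Precup [3] introduced an algorithm that minimizes $F_{\lambda_{k-1}}$ in each variable in turn and takes the new value of the ratio as $\lambda_k$. Their main result [3, Theorem 4.4] asserts the convergence of the iterates, whose limit is then a partial minimizer. It concerns unconstrained $C^1$ problems in Hilbert spaces. It assumes coercivity of $A$, boundedness of $B'$, and a strict contraction condition $a<1$ on certain Lipschitz constants. Our aim is to find exactly how much coupling between the variables the algorithm tolerates.

Fix numbers $\mu_i>0$ and $L_{ij}=L_{ji}\ge0$, with $L_{ii}=0$. Call $i$ and $j$ *adjacent* if $L_{ij}>0$. We always assume that the resulting graph is connected. Let $\mathcal F$ be the class of functions $F:D\to\mathbb R$ with the following properties.

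**(C1)** The sublevel sets of $F$ are closed in $X_1\times\dots\times X_m$.

**(C2)** Each function $\phi=F(\cdot,z_{-i})$ is $\mu_i$-strongly convex:
$$\phi((1-t)x+ty)\le(1-t)\phi(x)+t\phi(y)-\tfrac{\mu_i}2t(1-t)|x-y|^2\qquad(0\le t\le1).$$

**(C3)** For $i\ne j$, with the remaining variables fixed arbitrarily,
$$|F(z_i,z_j)-F(u_i,z_j)-F(z_i,u_j)+F(u_i,u_j)|\le L_{ij}|z_i-u_i|\,|z_j-u_j|.$$

Let $\rho$ be the spectral radius of the matrix $(L_{ij}/\mu_i)$. For $m=2$ we have $\rho^2=L_{12}^2/(\mu_1\mu_2)$. Suppose that $F_\lambda\in\mathcal F$ for all $\lambda$ between $\lim\lambda_k$ and $\lambda_0$, and that each variable is updated infinitely often. We prove the following.

- If $\rho<1$, the iterates converge linearly in norm to the unique global minimizer (Theorem 4.5).
- If $\rho=1$ and the iterates are bounded, they converge weakly to a global minimizer and $\sum_k(\lambda_k-\inf f)<\infty$ (Theorem 4.7). For the cyclic order, boundedness is equivalent to $S\neq\emptyset$.
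- For any constants with $\rho=1$, norm convergence fails for some data and some order. For any constants with $\rho>1$, there are smooth coercive finite-dimensional data for which the cyclic iterates do not converge (Theorem 5.1).

The second statement is the main one. When $\rho=1$ there is no contraction, minimizers need not be unique, and the perturbation caused by the changing parameter is of the same order as the progress made by the algorithm. Remark 4.1 compares these results with [3, Theorem 4.4]. It also shows that the latter needs a lower bound on $\lim\lambda_k$.

Section 2 relates partial and global minimizers within the class $\mathcal F$. Section 3 states the algorithm and discusses related work. Convergence is proved in Section 4. Section 5 establishes sharpness and closes with an example.

## 2. Partial minimizers and global minimizers under bounded coupling

By the Perron–Frobenius theorem, there are $\pi_i>0$ with $\sum_jL_{ij}\pi_j=\rho\mu_i\pi_i$. Dividing the norm of $X_i$ by $\pi_i$ replaces $\mu_i$ by $\mu_i\pi_i^2$ and $L_{ij}$ by $L_{ij}\pi_i\pi_j$, and leaves $\rho$ unchanged. In all proofs we may therefore assume that
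$$\sum_jL_{ij}=\rho\mu_i\qquad(i=1,\dots,m).\tag{1}$$
The matrix $M=\operatorname{diag}(\mu_i)-(L_{ij})$ then satisfies
$$\langle Md,d\rangle=(1-\rho)\sum_i\mu_id_i^2+\sum_{i<j}L_{ij}(d_i-d_j)^2\qquad(d\in\mathbb R^m).\tag{2}$$
Unless stated otherwise, $K$ denotes a positive constant that depends only on $(\mu_i)$, $(L_{ij})$, $c$, $C$ and may change from line to line. If $\rho\le1$, then (2) and connectedness give, for every index $l$,
$$\|d\|_\infty^2\le K\big(\langle Md,d\rangle+d_l^2\big).\tag{3}$$

Write $\Delta_iF(z;u)=F(z)-F(u_i,z_{-i})$, and let $F\in\mathcal F$. Changing one variable at a time and using (C3), we obtain
$$|\Delta_iF(z;u)-\Delta_iF(z';u)|\le|z_i-u_i|\sum_jL_{ij}|z_j-z'_j|\qquad\text{if }z_i=z_i'.\tag{4}$$
We also have the telescoping identity
$$F(z)-F(u)=\sum_i\Delta_iF\big((z_1,\dots,z_i,u_{i+1},\dots,u_m);u\big).\tag{5}$$
Put $d_i=|z_i-u_i|$. By (4), the $i$th term of (5) is at most $\Delta_iF(z;u)+d_i\sum_{j>i}L_{ij}d_j$. Hence
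$$F(z)-F(u)+\tfrac12\langle Md,d\rangle\le\sum_i\Big[\Delta_iF(z;u)+\tfrac{\mu_i}2d_i^2\Big].\tag{6}$$

We recall a standard fact. A proper lower semicontinuous (l.s.c.) $\mu$-strongly convex function $\phi$ on a Banach space has a unique minimizer $p$ on each closed convex set meeting its domain. On that set, $\phi(x)\ge\phi(p)+\frac\mu2|x-p|^2$. We call this inequality *quadratic growth*. The next two elementary facts will replace all geometric assumptions on the spaces.

**Lemma 2.1.** *Let $\phi$ be as above. Then:*

1° *The sublevel sets of $\phi$ are weakly compact.*

2° *If $x_n\rightharpoonup v$ and $\phi(v)<\infty$, then $\liminf_n\big[\phi(x_n)-\frac\mu2|x_n-v|^2\big]\ge\phi(v)$.*

*Proof.* By Šmulian's theorem [4, V.6.2], a convex set is weakly compact if every decreasing sequence of its nonempty closed convex subsets has a common point. Take such a sequence inside a sublevel set, and let $p_n$ minimize $\phi$ on its $n$th member. The values $\phi(p_n)$ are nondecreasing and bounded, and $\frac\mu2|p_l-p_n|^2\le\phi(p_l)-\phi(p_n)$ for $l\ge n$. So $(p_n)$ converges to a common point, which proves 1°.

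For $0<t<1$ we have $(1-t)v+tx_n\rightharpoonup v$. Weak lower semicontinuity and strong convexity give
$$\liminf_n\Big[\phi(x_n)-\tfrac\mu2(1-t)|x_n-v|^2\Big]\ge\phi(v).$$
Since $(x_n)$ is bounded, letting $t\to0$ proves 2°. ∎

**Proposition 2.2.** *Let $\rho\le1$ and $F\in\mathcal F$. Then:*

1° *$F$ is convex, so its sublevel sets are weakly closed.*

2° *Every bounded sequence in $D$ on which $F$ is bounded above has a subsequence converging weakly to a point of $D$.*

3° *A partial minimizer $z$ of $f$ with $F_{f(z)}\in\mathcal F$ is a global minimizer.*

*Proof.* By (2), the term $\langle Md,d\rangle$ in (6) may be dropped. Let $\bar z=(1-t)z+tw$. Apply (6) to the pairs $(\bar z,z)$ and $(\bar z,w)$, and add the results with weights $1-t$ and $t$. The right-hand side is nonpositive by (C2). This proves 1°.

Let $(w^n)$ be a sequence as in 2°, and fix $u\in D$. Inequality (6) for the pair $(u,w^n)$ bounds $\sum_iF(w_i^n,u_{-i})$ from above. Each $F(\cdot,u_{-i})$ has a continuous affine minorant, so each summand is bounded below, and therefore also above. Now 2° follows from Lemma 2.1 and the Eberlein–Šmulian theorem.

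In 3°, each $z_i$ minimizes $F_{f(z)}(\cdot,z_{-i})$, so every bracket in (6) is nonpositive by quadratic growth. Thus $F_{f(z)}(u)\ge F_{f(z)}(z)=0$ for all $u\in D$. ∎

## 3. A Dinkelbach type algorithm with arbitrary order

**Algorithm 3.1.**

*Step 0.* Choose $z^0\in D$ and put $\lambda_0=f(z^0)$.

*Step $k$ ($k\ge1$).* Start from $z=z^{k-1}$ and $\ell=\lambda_{k-1}$, and repeat the following *update*:

> Choose an index $i$ and replace $z_i$ by a minimizer of $F_\ell(\cdot,z_{-i})$ on $D_i$. Afterwards, optionally reset $\ell:=f(z)$.

Stop as soon as every index has been chosen. Put $z^k=z$ and $\lambda_k=f(z^k)$, and go to Step $k+1$.

We call Step $k$ the $k$th *sweep*. Its *states* are $z^{k-1}$ and the points produced by its updates. We assume only that each index is chosen infinitely often. Thus the sweeps are finite, but their lengths may be unbounded. The order is *cyclic* if every sweep uses the indices $1,\dots,m$ once each, in this order. The case $m=2$, with cyclic order and no optional resets, is [3, Algorithm 3.2].

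**Remark 3.1.** The class $\mathcal F$ is convex. Hence, if $F_{\lambda_0}$ and $F_{\underline\lambda}$ belong to $\mathcal F$ for some $\underline\lambda\le\inf f$, then every subproblem has a unique solution and hypothesis (H) below holds.

**Remark 3.2.** Orzan and Precup [5] study approximate Dinkelbach methods in Banach spaces, minimizing in all variables at once and using a Palais–Smale type condition. Block and coordinate methods for ratios in finite dimensions are due to Boţ, Dao and Li [6], who obtain convergence of the iterates from a Kurdyka–Łojasiewicz property, and to Yuan [7]. These works cover nonconvex problems that ours does not. On the other hand, we need no Palais–Smale condition, Kurdyka–Łojasiewicz property or error bound.

**Remark 3.3.** For $B\equiv1$ the algorithm is the block Gauss–Seidel method. The closest results we know are the following.

- *Strict contraction.* Conditions of the type $\rho<1$ are classical; see Chazan and Miranker [8] and, for Nash-type equilibria, Precup [9]. Related conditions give linear convergence in variational inference; see Bhattacharya, Pati and Yang [10] and Caprio, Corenflos and Power [11]. Theorem 4.5 is a fractional counterpart of such results.
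- *Nonexpansive iterations.* Tseng, Bertsekas and Tsitsiklis [12] treat maps that are nonexpansive in the maximum norm, in finite dimensions and with bounded gaps between updates.
- *Weak convergence.* Acker and Prestel [13] and, with proximal terms, Attouch et al. [14] prove weak convergence of alternating minimization for quadratic couplings in Hilbert spaces. In Banach spaces, Both [15] gives rates for the values of two-block minimization.

To our knowledge, Theorem 4.7 is new even for $B\equiv1$.

## 4. Convergence of the algorithm

From now on, $(z^k)$ and $(\lambda_k)$ are generated by Algorithm 3.1, and $\varepsilon_k=\lambda_{k-1}-\lambda_k$. The first statement extends [3, Theorem 4.1].

**Proposition 4.1.** *The sequence $(\lambda_k)$ is nonincreasing and has a finite limit $\lambda^*$. The parameters used in sweep $k$ lie in $[\lambda_k,\lambda_{k-1}]$, and each state $z$ of that sweep satisfies*
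$$-C\varepsilon_k\le F_{\lambda_{k-1}}(z)\le0.\tag{7}$$

*Proof.* A minimization does not increase $F_\ell$, so the inequality $f(z)\le\ell$ is preserved and $\ell$ never increases. Since $f$ is bounded below, this proves everything except the lower bound in (7).

That bound is clear for $z^{k-1}$. Let $z$ be produced with parameter $\ell$, and let $z'$ be the first state from $z$ onwards at which the parameter is reset or the sweep ends. Then
$$F_\ell(z)\ge F_\ell(z')=(f(z')-\ell)B(z')\ge-C(\ell-\lambda_k).$$
Subtracting $(\lambda_{k-1}-\ell)B(z)$ gives (7). ∎

Put $\delta_k=\lambda_k-\lambda^*$ and $F^*=F_{\lambda^*}$. Our hypothesis is:

**(H)** $F_\lambda\in\mathcal F$ for all $\lambda\in[\lambda^*,\lambda_0]$.

Assume (H), and let $z$ result from an update of $i$ with parameter $\ell$. Quadratic growth gives, for all $u\in D$ and $\lambda\in\mathbb R$,
$$\Delta_iF_\lambda(z;u)+\tfrac{\mu_i}2|z_i-u_i|^2\le(\ell-\lambda)\,\Delta_iB(z;u).\tag{8}$$
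Note that $|\Delta_iB|\le C$. In sweep $k$, take $\lambda=\lambda_{k-1}$ and let $u$ be the preceding state. Then (7) and (8) show that
$$\text{consecutive states of sweep }k\text{ are at distance at most }K\sqrt{\varepsilon_k}.\tag{9}$$

The same estimate holds for a whole sweep, however long. The proof uses induction on the number of indices, a device from the work of Amemiya and Ando [16] on products of contractions.

**Lemma 4.2.** *Assume (H) and $\rho\le1$. Any two states of sweep $k$ are at distance at most $K\sqrt{\varepsilon_k}$. Moreover, for $w\in D$ and $d_i=|w_i-z_i^k|$,*
$$F_{\lambda_{k-1}}(w)\ge\tfrac12\langle Md,d\rangle-K\sqrt{\varepsilon_k}\,\|w-z^k\|-K\varepsilon_k.\tag{10}$$

*Proof.* Consider a string of consecutive updates in sweep $k$. Suppose that it uses exactly the indices in a set $J$ and ends at $z$, and that its states, including the initial one, form a set of diameter at most $\sigma$. Let $w\in D$ agree with $z$ outside $J$, and put $d_i=|w_i-z_i|$. For $i\in J$, apply (8) at the last update of $i$ in the string, and then (4). This gives
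$$\Delta_iF_{\lambda_{k-1}}(z;w)+\tfrac{\mu_i}2d_i^2\le K\sigma d_i+C\varepsilon_k.$$
For $i\notin J$ the left-hand side is zero. By (6) and (7),
$$F_{\lambda_{k-1}}(w)\ge\tfrac12\langle Md,d\rangle-K\sigma\|w-z\|-K\varepsilon_k.\tag{11}$$

We show by induction on $r\le m-1$ that strings using $r$ distinct indices have diameter at most $K\sqrt{\varepsilon_k}$. This is trivial for $r=0$. Given a string with $r\geq1$ indices, take its shortest initial part that uses all of them, and let $z$ be the last state of that part. By the induction hypothesis and (9), this part has diameter at most $K\sqrt{\varepsilon_k}$. Apply (11) to it, with $w$ any later state of the string. The left-hand side is nonpositive by (7), and $d_l=0$ for some $l$ because $r<m$. Hence (3) yields $\|w-z\|\le K\sqrt{\varepsilon_k}$, which completes the induction.

A sweep is a string with $m-1$ indices followed by one update. This proves the first assertion. Inequality (10) is (11) for the whole sweep. ∎

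**Theorem 4.3.** *If (H) holds and $\rho\le1$, then $\lambda^*=\inf_Df$.*

*Proof.* Fix $w\in D$. Since $\sum\varepsilon_k<\infty$, we have $\liminf k\varepsilon_k=0$. Lemma 4.2 and the Cauchy–Schwarz inequality give $\|w-z^k\|=O(\sqrt k)$. Passing to the limit in (10) along a subsequence with $k\varepsilon_k\to0$, we get $F^*(w)\ge0$. Thus $\lambda^*\le\inf f$, and the reverse inequality is clear. ∎

Next we give conditions for boundedness. The estimate used for (b) is a five-point inequality in the sense of Csiszár and Tusnády [17].

**Proposition 4.4.** *Assume (H) and $\rho\le1$. Then $(z^k)$ is bounded in each of the following cases:*

(a) *One of the sequences $(z_l^k)_k$ is bounded. This holds if $A$ is coercive in $z_l$ uniformly with respect to the other variables.*

(b) *The order is cyclic and $S\ne\emptyset$.*

*Proof.* (a) Apply (10) for the first sweep with $w=z^k$. Its left-hand side is nonpositive, so (3) bounds $\|z^k-z^1\|$. The assertion on coercivity holds because $A(z^k)=\lambda_kB(z^k)$ is bounded.

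(b) Let $u\in S$ and $d_i^k=|z_i^k-u_i|$. Let $y^i$ and $\ell_i$ be the resulting state and the parameter of the $i$th update of sweep $k$. Compare the $i$th term of (5), for $z=z^k$, with $\Delta_iF_\lambda(y^i;u)$. By (4) and (8), for $\lambda\in[\lambda^*,\lambda_0]$,
$$F_\lambda(z^k)-F_\lambda(u)\le\sum_{i<j}L_{ij}d_i^kd_j^{k-1}-\sum_i\tfrac{\mu_i}2(d_i^k)^2+\sum_i(\ell_i-\lambda)\Delta_iB(y^i;u).\tag{12}$$
Put $V_k=\frac12\sum_{i<j}L_{ij}(d_j^k)^2$. By (1) and Young's inequality, the first two terms on the right add up to at most $V_{k-1}-V_k$. Taking $\lambda=\lambda_{k-1}$ and using (7), we obtain
$$V_k+B(u)\delta_{k-1}\le V_{k-1}+(m+1)C\varepsilon_k.$$
Hence $(V_k)$ is bounded. So is $(z_m^k)$, and (a) applies. ∎

**Theorem 4.5.** *Assume (H) and $\rho<1$. Then:*

(a) *Problem (P) has a unique global minimizer $z^*$. There is $\gamma\in(0,1)$, independent of the order, such that $\delta_k\le\gamma\delta_{k-1}$ and $\|z^k-z^*\|^2\le K\delta_{k-1}$.*

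(b) *If the order is cyclic and $B$ is Lipschitz near $z^*$, then*
$$\|z^k-z^*\|=O(q^k),\qquad\delta_k=O(q^{2k}),$$
*where $q\in(0,1)$ is the spectral radius of the Gauss–Seidel iteration matrix of $M$. For $m=2$, $q=\rho^2$. Both rates are attained for suitable data.*

*Proof.* (a) By (2), $\langle Md,d\rangle\ge\nu\|d\|_\infty^2$ for some $\nu>0$. If $f(w)\le\lambda_{k-1}$, then (10) and Young's inequality give
$$c(\lambda_{k-1}-f(w))+\tfrac\nu4\|w-z^k\|^2\le K\varepsilon_k.\tag{13}$$
Letting $f(w)$ tend to $\lambda^*$, we get $c\delta_{k-1}\le K(\delta_{k-1}-\delta_k)$. Taking $w=z^n$ with $n\ge k$ shows that $(z^k)$ is a Cauchy sequence and gives the stated bound for its limit $z^*$. Since $F^*(z^k)\to0$, (C1) and Theorem 4.3 give $z^*\in S$. By (13), any $w\in S$ is the limit of $(z^k)$.

(b) Consider the matrix with entries $L_{ij}/\mu_i$ for $j\le i$ and $L_{ij}/(t\mu_i)$ for $j>i$. Its spectral radius is $\rho$ at $t=1$ and tends to infinity as $t\downarrow0$. Thus there are $t\in(0,1)$ and a positive vector $v$ with
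$$\mu_iv_i=\sum_{j<i}L_{ij}v_j+t^{-1}\sum_{j>i}L_{ij}v_j.$$
This says that $v$ is a positive eigenvector of the nonnegative Gauss–Seidel matrix, with eigenvalue $t$. Hence $t=q$.

Use the notation of (12) with $u=z^*$. Let $k$ be large, and allow $K$ to depend on the Lipschitz constant of $B$. By (4) and quadratic growth at $z^*$,
$$\Delta_iF^*(y^i;z^*)\ge\tfrac{\mu_i}2(d_i^k)^2-d_i^k\sum_jL_{ij}|y_j^i-z_j^*|.$$
Together with (8) and $|\Delta_iB(y^i;z^*)|\le Kd_i^k$, this yields
$$\mu_id_i^k\le\sum_{j<i}L_{ij}d_j^k+\sum_{j>i}L_{ij}d_j^{k-1}+K\delta_{k-1}.$$
Put $s_k=\max_id_i^k/v_i$. Induction on $i$, and (12) with $\lambda=\lambda^*$, give respectively
$$s_k\le qs_{k-1}+K\delta_{k-1},\qquad\delta_k\le Ks_k(s_{k-1}+\delta_{k-1}).$$
Hence $s_{k+1}\le\big(q+K(s_{k-1}+\delta_{k-1})\big)s_k$. By (a), $\sum(s_k+\delta_k)<\infty$, so $s_k=O(q^k)$. The second inequality then gives first $\delta_k=O(q^k)$ and next $\delta_k=O(q^{2k})$.

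Finally, for $D_i=\mathbb R$, $A(z)=\frac12\langle Mz,z\rangle$, $B\equiv1$ and $z^0=v$, one has $z^k=q^kv$. ∎

We turn to the critical case. Assume (H) and $\rho=1$. By (2), the kernel of $M$ is spanned by $\mathbf 1=(1,\dots,1)$. For a fixed $u\in S$, define
$$e_i(z)=\tfrac12|z_i-u_i|^2,\qquad g_i(z)=\Delta_iF^*(z;u)+\sum_jL_{ij}e_j(z),\qquad b_i(z)=\Delta_iB(z;u).$$
Since $|z_i-u_i||z_j-u_j|\le e_i(z)+e_j(z)$, relations (4) and (1) and quadratic growth at $u$ give
$$g_i(z)\ge F^*(z_i,u_{-i})-\mu_ie_i(z)\ge0.\tag{14}$$
If $z$ results from an update of $i$ with parameter $\ell$, then (8) with $\lambda=\lambda^*$ reads
$$(Me(z))_i+g_i(z)\le(\ell-\lambda^*)\,b_i(z).\tag{15}$$
So the new $e_i$ is at most an average of its neighbours, decreased by a gain and changed by a perturbation. A gain may be erased by later updates. The next lemma shows that a definite amount survives, whatever the order.

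**Lemma 4.6.** *Assume (H) and $\rho=1$, and let $u\in S$, $\varphi\in\mathbb R^m$, $\eta\ge0$. Put $E(z)=\max_i(e_i(z)-\varphi_i)$. Suppose that each update in sweeps $k+1,\dots,k+m$, with index $i$ and resulting state $z$, satisfies*
$$\big(M(e(z)-\varphi)\big)_i+g_i(z)\le\eta.\tag{16}$$
*Then, with constants $K_0,\kappa>0$ depending only on $(\mu_i)$, $(L_{ij})$, $c$, $C$:*

(a) *$E(z)\le E(z^k)+K_0\eta$ for every state $z$ of these sweeps.*

(b) *$E(z^{k+m})\le E(z^k)-\kappa\delta_k+K_0(\eta+\lambda_k-\lambda_{k+m})$.*

*Proof.* (a) Let $l$ be the last index of sweep $k+1$; it is not used earlier in that sweep. Deleting row and column $l$ from $M$ leaves a matrix that is positive definite, by (3), and has nonpositive off-diagonal entries. Such a matrix has a nonnegative inverse. Hence there is $h\ge0$ with $h_l=0$ and $(Mh)_i=1$ for $i\ne l$.

By (14) and (16), every update of an index $i\ne l$ preserves the inequalities
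$$e_j(z)-\varphi_j\le E(z^k)+\eta h_j\qquad(j=1,\dots,m).$$
The last update gives $e_l(z)-\varphi_l\le E(z^k)+\eta\max_jh_j+\eta/\mu_l$. Repeating the argument for each of the $m$ sweeps proves (a).

(b) Let $\bar E=E(z^k)+K\eta$ be the bound just obtained, and put $s_i(z)=\bar E-e_i(z)+\varphi_i$. These numbers are nonnegative at all states under consideration, and (16) becomes
$$g_i(z)+\sum_jL_{ij}s_j(z)\le\mu_is_i(z)+\eta.\tag{17}$$

We select one update of each index, going backwards in time. Let $j_1$ attain the maximum in $E(z^{k+m})$, and let $t_1$ be the time of its last update in sweep $k+m$. Suppose that $j_1,\dots,j_p$ and $t_1>\dots>t_p$ have been chosen, with $p<m$. Let $t_{p+1}$ be the latest time before $t_p$ at which the updated index lies outside $\{j_1,\dots,j_p\}$ and is adjacent to a member of this set. Call that index $j_{p+1}$.

The graph is connected and each sweep uses every index, so $t_{p+1}$ lies in the same sweep as $t_p$ or in the preceding one. Thus all selected updates lie in sweeps $k+1,\dots,k+m$. Let $y^p$ be the state produced at time $t_p$, and define $w\in D$ by $w_{j_p}=y^p_{j_p}$.

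Suppose that $p<r$ and that $j_r$ is adjacent to $j_p$. Then $j_r$ was eligible at each of the choices of $t_{p+1},\dots,t_r$, so it is not updated during $(t_r,t_p]$. Therefore
$$y^p_{j_r}=w_{j_r}\qquad\text{if }p<r\text{ and }L_{j_pj_r}>0.\tag{18}$$
Put $s=s_{j_1}(w)=\bar E-E(z^{k+m})$. Every $j_r$ with $r>1$ is adjacent to an earlier $j_p$. So (17), (18) and induction give $s_{j_p}(w)\le K(s+\eta)$ for all $p$. Using (17) once more, we get
$$g_{j_p}(y^p)\le K(s+\eta)\qquad(p=1,\dots,m).\tag{19}$$

Let $w^p$ be $w$ with the coordinates $j_1,\dots,j_{p-1}$ replaced by those of $u$. By (4) and (18),
$$\begin{aligned}
F^*(w^p)-F^*(w^{p+1})&\le\Delta_{j_p}F^*(y^p;u)+\sum_{r<p}L_{j_pj_r}\big(e_{j_p}(w)+e_{j_r}(y^p)\big)\\
&=g_{j_p}(y^p)+\sum_{r<p}L_{j_pj_r}e_{j_p}(w)-\sum_{r>p}L_{j_pj_r}e_{j_r}(w).
\end{aligned}$$
When we add over $p$, the last two sums cancel. Since $w^1=w$, $w^{m+1}=u$ and $F^*(u)=0$, inequality (19) yields $F^*(w)\le K(s+\eta)$.

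On the other hand, $\|w-z^{k+1}\|\le K\sqrt{\lambda_k-\lambda_{k+m}}$ by Lemma 4.2. Hence (10) for sweep $k+1$ gives
$$F^*(w)=\delta_kB(w)+F_{\lambda_k}(w)\ge c\delta_k-K(\lambda_k-\lambda_{k+m}).$$
The two bounds on $F^*(w)$ imply (b). ∎

We can now prove the main result. The perturbation in (15) and the gain in Lemma 4.6(b) are both of order $\delta_k$, so a direct estimate is not enough. We choose $u\in S$ so that the perturbations have a sum that is at most slightly positive. We then absorb their remaining part into $\varphi$, as is done with the Poisson equation for Markov chains. The last step follows Opial's argument [18], with Lemma 2.1 in place of Opial's property.

**Theorem 4.7.** *Assume that (H) holds, $\rho=1$, and $(z^k)$ is bounded. Then $(z^k)$ converges weakly to a global minimizer of (P), and*
$$\sum_k\big(\lambda_k-\min_Df\big)<\infty,\qquad\lambda_k-\min_Df=o(1/k).$$
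*If at least one $X_i$ is finite-dimensional, then $(z^k)$ converges in norm.*

*Proof.* By Theorem 4.3, $F^*\ge0$ and $S=\{F^*=0\}$. If $\delta_0=0$, the sequence is constant by Lemma 4.2, so let $\delta_0>0$.

By Proposition 2.2, every bounded sequence $(w^k)$ in $D$ with $F^*(w^k)\to0$ has weakly convergent subsequences, and their limits lie in $S$. This applies to $(z^k)$, so $S\ne\emptyset$. The function $F_{\lambda_0}$ is weakly l.s.c. and equals $-\delta_0B$ on $S$. Hence every such sequence satisfies
$$\liminf_kF_{\lambda_0}(w^k)\ge-\delta_0\sup_SB.\tag{20}$$

*Step 1: choice of constants.* The range of $M$ is $\mathbf 1^\perp$. So each $\beta\in[-C,C]^m$ can be written as
$$\beta=M\xi+\Big(\frac1m\sum_i\beta_i\Big)\mathbf 1,\qquad\|\xi\|_\infty\le K_1,\tag{21}$$
where $K_1$ depends only on $M$ and $C$. With the constants of Lemma 4.6, put $\theta=\kappa/(2K_0)$, fix an integer $n\ge2(2K_1+1)/\kappa$, and let $N=nm$. Then choose $u\in S$ with $B(u)>\sup_SB-\theta$.

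*Step 2: the sum of the perturbations.* Among the states produced by updates of $i$ in sweeps $k+1,\dots,k+N$, let $y^{k,i}$ be one at which $b_i$ is largest. Put
$$\beta_i^k=b_i(y^{k,i}),\qquad w^k=(y_1^{k,1},\dots,y_m^{k,m}).$$
By Lemma 4.2, $(w^k)$ is bounded and $\|w^k-y^{k,i}\|\to0$. The parameters $\ell$ tend to $\lambda^*$. Thus (8) at $y^{k,i}$ and (4) give, for $\lambda\in\{\lambda^*,\lambda_0\}$,
$$\Delta_iF_\lambda(w^k;u)+\mu_ie_i(w^k)\le-(\lambda-\lambda^*)\beta_i^k+o(1).$$
By (6),
$$F_\lambda(w^k)-F_\lambda(u)\le-(\lambda-\lambda^*)\sum_i\beta_i^k+o(1).$$
For $\lambda=\lambda^*$ this shows that $F^*(w^k)\to0$, so (20) applies. For $\lambda=\lambda_0$ it then gives
$$\limsup_k\sum_i\beta_i^k\le\sup_SB-B(u)<\theta.$$

*Step 3: summability.* Let $k$ be so large that $\sum_i\beta_i^k\le\theta$, and put $\omega_k=\lambda_k-\lambda_{k+N}$. In sweeps $k+1,\dots,k+N$, the right-hand side of (15) is at most $\delta_k\beta_i^k+C\omega_k$. Decompose $\beta^k$ as in (21). Then (16) holds in all these sweeps with
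$$\varphi=\delta_k\xi,\qquad\eta=\theta\delta_k+C\omega_k.$$
Apply Lemma 4.6(b) $n$ times. We have $|E(z)-\frac12\|z-u\|^2|\le K_1\delta_k$, and $\delta_j\ge\delta_k-\omega_k$ for $k\le j\le k+N$. Hence, with $K_2$ independent of $k$,
$$\tfrac12\|z^{k+N}-u\|^2\le\tfrac12\|z^k-u\|^2-(n\kappa-nK_0\theta-2K_1)\,\delta_k+K_2\omega_k.$$
The coefficient in parentheses is at least $1$, and $\sum_k\omega_k\le N\delta_0$. Summing over all large $k$ gives $\sum\delta_k<\infty$. Since $(\delta_k)$ is nonincreasing, $k\delta_k\to0$.

*Step 4: uniqueness of the weak limit.* Now let $u\in S$ be arbitrary. By (15), Lemma 4.6(a) applies with $\varphi=0$ and $\eta=C\delta_k$. It gives
$$\tfrac12\|z^{k+1}-u\|^2\le\tfrac12\|z^k-u\|^2+K_0C\delta_k.$$
By Step 3, the limit $R(u)=\lim_k\frac12\|z^k-u\|^2$ exists. With $d^k_i=|z_i^k-u_i|$, inequality (6) for the pair $(u,z^k)$ reads
$$\tfrac12\langle Md^k,d^k\rangle+\sum_i\big[F^*(z_i^k,u_{-i})-\mu_ie_i(z^k)\big]\le F^*(z^k).$$
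All terms on the left are nonnegative, so they tend to zero. By (2) and connectedness, $d_i^k-d_j^k\to0$ for all $i,j$. Consequently, for every $i$,
$$\tfrac12|z_i^k-u_i|^2\to R(u),\qquad F^*(z_i^k,u_{-i})\to\mu_iR(u).\tag{22}$$

Let $u,v\in S$ be weak limits of subsequences of $(z^k)$. Apply part 2° of Lemma 2.1 to $F^*(\cdot,u_{-i})$ along the subsequence tending to $v$. By (22) and (14),
$$\mu_i\big(R(u)-R(v)\big)\ge F^*(v_i,u_{-i})\ge\tfrac{\mu_i}2|v_i-u_i|^2.$$
Exchanging $u$ and $v$ and adding, we obtain $u=v$. Every subsequence of $(z^k)$ has a weakly convergent subsequence, so $z^k\rightharpoonup z^*$ for some $z^*\in S$.

If $X_i$ is finite-dimensional, then $|z_i^k-z_i^*|\to0$, and (22) gives $R(z^*)=0$. ∎

Combining Proposition 4.4 with Theorems 4.5 and 4.7, we obtain the following.

**Corollary 4.8.** *Assume (H), $\rho\le1$ and the cyclic order. Then $(z^k)$ converges weakly if and only if (P) has a global minimizer, and in that case the limit is one.*

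**Remark 4.1.** In [3], $m=2$, the sets $D_i=X_i$ are Hilbert spaces, and
$$A'=c_1\,\mathrm{id}-N,\qquad B'=c_2\,\mathrm{id}-\tilde N,\qquad c_2>0,\qquad s:=c_1-\lambda_0c_2\ge\max\{1,\lambda_0\}.$$
The $i$th components of $N$ and $\tilde N$ are Lipschitz in the $j$th variable, with positive constants $a_{ij}$ and $b_{ij}$. With $c_{ij}=a_{ij}+b_{ij}$, it is assumed there that $c_{11},c_{22}<1$ and
$$a=\frac{c_{12}c_{21}}{(1-c_{11})(1-c_{22})}<1.$$
We have $F_\lambda'=(c_1-\lambda c_2)\,\mathrm{id}-N+\lambda\tilde N$. For $-s\le\lambda\le\lambda_0$ it follows that $F_\lambda\in\mathcal F$, with
$$\mu_i=s(1-c_{ii}),\qquad L_{12}=s\min\{c_{12},c_{21}\},\qquad\text{so that}\quad\rho^2\le a.$$
Suppose that $\lambda^*\ge-s$, as is the case when $A\ge0$. Then Theorem 4.5 gives the conclusion of [3, Theorem 4.4] without assuming coercivity of $A$ or boundedness of $B'$, and adds global optimality and a linear rate. Corollary 4.8 covers $a=1$ as well.

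Some restriction on $\lambda^*$ is necessary. The proof in [3] uses $\lambda^*$ where $|\lambda^*|$ is needed, and its conclusion can fail for very negative $\lambda^*$. Take
$$A(x,y)=\tfrac12(x^2+y^2)-20,\qquad B(x,y)=1+\tfrac14\cos x,\qquad c_1=1,\quad c_2=\tfrac14.$$
Since $f(\pi,0)<-16\le f(0,y)$, there are global minimizers $(\pm\bar x,0)$ with $\bar x\ne0$. For the starting point $(\bar x,0)$ all hypotheses of [3] hold, yet $((-1)^k\bar x,0)$ is a valid sequence of iterates.

## 5. Sharpness of the threshold

We use the following result of Güler [19]. There are a proper l.s.c. convex function $G$ on $\ell^2$ that attains its minimum, and a sequence $p_k=\operatorname{prox}_G(p_{k-1})$ that converges weakly but not in norm. The function in part (b) below is a variant of the spiralling "Mexican hat" known for gradient flows (see Absil, Mahony and Andrews [20]).

**Theorem 5.1.** *Fix any constants $\mu_i$, $L_{ij}$ as in Section 1, and let $B\equiv1$.*

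(a) *If $\rho=1$, there are convex sets $D_i\subseteq\ell^2$, a function $A\in\mathcal F$ attaining its minimum, a starting point and an order for which $(z^k)$ is bounded but does not converge in norm. For $m=2$ the order can be cyclic.*

(b) *If $\rho>1$, there are a nonnegative coercive $C^\infty$ function $A\in\mathcal F$ on $(\mathbb R^2)^m$, with bounded Hessian, and a starting point for which the cyclic iterates do not converge.*

*Proof.* Put $Q(z)=\frac12\sum_{i<j}L_{ij}|z_i-z_j|^2$. In Hilbert spaces $Q$ satisfies (C3), and by (1) it is $\rho\mu_i$-strongly convex in $z_i$.

(a) Let $A(z)=Q(z)+\mu_mG(z_m)$, with $D_m=\operatorname{dom}G$ and $D_i=\ell^2$ for $i<m$. We may assume that $p_0\in D_m$, and we start from $(p_0,\dots,p_0)$. An update of $m$ produces $\operatorname{prox}_G(\mu_m^{-1}\sum_jL_{mj}z_j)$.

With $z_m$ fixed, repeated updates of $1,\dots,m-1$ form the Gauss–Seidel iteration for a positive definite matrix. They drive all these variables to $z_m$ in norm; for $m=2$, one update gives $z_1=z_2$. The map $\operatorname{prox}_G$ is nonexpansive. So, for any $\epsilon>0$, sufficiently many such passes before each update of $m$ ensure that $\sup_k|z_m^k-p_k|\le\epsilon$. For small $\epsilon$, the sequence $(z_m^k)$ is not Cauchy, while $(z^k)$ is bounded by Proposition 4.4.

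(b) For $p\in\mathbb R^2$ with $|p|>1$, write $p=(1+1/\tau)(\cos\vartheta,\sin\vartheta)$ with $\tau>0$, and set
$$\psi(p)=\exp\big(-\tau+3\sin(\tau-\vartheta)\big).$$
Put $\psi=0$ on the closed unit disc. Then $\psi$ is $C^\infty$ with bounded Hessian. It has no critical point outside the disc, because $(\partial_\tau+\partial_\vartheta)\log\psi=-1$. Let $\chi\ge0$ be smooth, zero for $|p|\le2$ and equal to $|p|^2$ for $|p|\ge3$. Define
$$A(z)=Q(z)+\alpha(\psi+\chi)(z_1),$$
where $\alpha>0$ and $\alpha\|(\psi+\chi)''\|_\infty\le(\rho-1)\mu_1$. Then $A$ belongs to $\mathcal F$ and is nonnegative and coercive.

For the cyclic iterates, write $p_k=z_1^k$, $A_k=A(z^k)$, $Q_k=Q(z^k)$ and $\psi_k=\alpha\psi(p_k)$. Quadratic growth gives $\|z^k-z^{k-1}\|^2\le K(A_{k-1}-A_k)$. For $i\ne1$, the gradient $\nabla_iQ$ vanishes just after the update of $i$, so $|\nabla_iQ(z^k)|\le K\|z^k-z^{k-1}\|$. Moreover, $Q$ is strongly convex in $(z_2,\dots,z_m)$ with minimum zero, so $Q\le K\sum_{i\ne1}|\nabla_iQ|^2$. Hence, for some constant $\Gamma>0$,
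$$\|z^k-z^{k-1}\|^2+Q_k\le\Gamma(A_{k-1}-A_k).\tag{23}$$

Choose $T>1$ such that, whenever $\tau(p)\ge T$ and $|p'-p|^2\le2\Gamma\alpha\psi(p)$,
$$1<|p'|<2\quad\text{and}\quad\psi(p)\le\Big(1+\frac1{2\Gamma}\Big)\psi(p').\tag{24}$$
This is possible because $|p'-p|=O(e^{-\tau/2})$, while the gradients of $\tau$ and $\log\psi$ are $O(\tau^2)$ between $p$ and $p'$. Start from $z^0=(p_0,\dots,p_0)$, where $1<|p_0|<2$ and $\psi(p_0)\le e^{-T-3}$.

We claim that $1<|p_k|<2$ and $Q_k\le\psi_k$ for all $k$. This holds for $k=0$; assume it for $k-1$. From $\psi_{k-1}\le A_{k-1}\le A_0=\psi_0$ we get $\tau(p_{k-1})\ge T$. By (23),
$$|p_k-p_{k-1}|^2\le\Gamma A_{k-1}\le2\Gamma\psi_{k-1}.\tag{25}$$
So (24) applies to the pair $(p_{k-1},p_k)$. Using (23) again, we obtain
$$(1+\Gamma)Q_k\le\Gamma(2\psi_{k-1}-\psi_k)\le(1+\Gamma)\psi_k.$$
This proves the claim. In particular,
$$\psi_n\le A_n\le A_k\le2\psi_k\qquad(n\ge k).\tag{26}$$

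Suppose that $(z^k)$ converges. Its limit is then a critical point of $A$. Since $\sum_i\nabla_iQ=0$, the limit of $(p_k)$ is a critical point of $\psi$, so it lies on the unit circle. Thus $\tau_k:=\tau(p_k)\to\infty$, and the angles $\vartheta_k$ can be chosen convergent. By (25), $\tau_k-\tau_{k-1}\to0$.

Let $k_j$ and $n_j$ be the first indices at which $\tau_k-\vartheta_k$ exceeds $2\pi j-\pi/2$ and $2\pi j+\pi/2$, respectively. Then $n_j\ge k_j$ and $\psi_{n_j}/\psi_{k_j}\to e^{6-\pi}>2$. This contradicts (26). ∎

**Remark 5.1.** In (b), take $m=2$, $L_{12}=1$ and $\alpha$ small. In the notation of Remark 4.1, choose $c_1=1+\alpha$ and $c_2=\alpha$. All hypotheses of [3, Theorem 4.4] other than $a<1$ then hold, with $a=1+O(\alpha)$. So the bound $1$ in that theorem cannot be replaced by any larger number.

For two blocks, the dimension in (b) is the smallest possible. If one block is scalar, no smallness of the coupling is needed.

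**Proposition 5.2.** *Let $m=2$, let the order be cyclic, and assume (H) with any value of $\rho$. If one of the spaces is one-dimensional and the corresponding component of $(z^k)$ is bounded, then $(z^k)$ converges in norm to a partial minimizer.*

*Proof.* Call the scalar variable $x$ and the other one $y$, and let $\mu$ be the modulus of strong convexity in $y$. Let $(x_k,y_k)$ be the state after the update of $y$ in sweep $k$. By (9), $|x_{k+1}-x_k|\le K\sqrt{\delta_{k-1}}$. Two applications of (8), together with (C3), give
$$\mu|y_k-y_n|^2\le L_{12}|x_k-x_n||y_k-y_n|+C(\delta_{k-1}+\delta_{n-1}).$$
So $(y_k)$ converges along every subsequence along which $(x_k)$ converges. By (7) and (C1), for each cluster point $x$ of $(x_k)$ there is $y(x)$ with $F^*(x,y(x))\le0$.

Suppose that $(x_k)$ diverges. Its increments tend to zero, so its cluster points form a nondegenerate interval $I$. Whenever $x_k\in I$, (7) and (8) give
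$$-c\delta_{k-1}\ge F_{\lambda_{k-1}}(x_k,y(x_k))\ge-2C\varepsilon_k.$$
Thus $\delta_k\le(1-\frac c{2C})\delta_{k-1}$. Starting from such an index $k$, the sequence therefore travels at most $K\sqrt{\delta_{k-1}}$ up to and including its first exit from $I$. If $k$ is large and $x_k$ is near the midpoint of $I$, it never exits and so converges, a contradiction. Hence all states converge to some $z^*\in D$ with $F^*(z^*)\le0$.

By (4) and (8), $\Delta_iF^*(z^k;z^*)\le o(1)$. So (6) gives $0\le F^*(z^k)\le F^*(z^*)+o(1)$, and therefore $F^*(z^*)=0$. For any $u_i\in D_i$, (4) and (8) also give
$$F^*(z_i^k,z^*_{-i})\le F^*(u_i,z^*_{-i})+o(1).$$
By lower semicontinuity, $F^*(u_i,z^*_{-i})\ge0$. Thus $z^*$ is a partial minimizer. ∎

We end with two problems to which Theorem 4.7 applies and which lie outside the scope of [3].

**Example 5.3.** (a) Let $D_1,\dots,D_m$ be nonempty bounded closed convex subsets of a Hilbert space. Let $h_i:D_i\to[1,2]$ be concave and upper semicontinuous, and consider
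$$f(z)=\frac{\frac12\sum_{i<j}L_{ij}|z_i-z_j|^2}{h_1(z_1)+\dots+h_m(z_m)}.$$
For every $\lambda\ge0$ we have $F_\lambda\in\mathcal F$ with $\mu_i=\sum_jL_{ij}$, so $\rho=1$. The iterates converge weakly to a global minimizer for every starting point and every order allowed in Algorithm 3.1. If the sets have two common points, the minimizer is not unique. By Theorem 4.5, no constants with $\rho<1$ are then available.

(b) Let $X_1=X_2=L^1(0,1)$, and let $D_1=D_2$ consist of the probability densities with finite entropy $H(x)=\int x\log x$. For bounded measurable kernels $W\ge0$ and $c\le V\le C$, put
$$A(x,y)=H(x)+H(y)+\iint W(s,t)x(s)y(t)\,ds\,dt,\qquad B(x,y)=\iint V(s,t)x(s)y(t)\,ds\,dt.$$
On probability densities, $H$ is nonnegative and l.s.c., and it is $1$-strongly convex by Pinsker's inequality. Adding a constant to a kernel does not change its mixed differences. So (C3) holds for $F_\lambda$ with $L_{12}=1$ whenever the oscillation of $W-\lambda V$ is at most $2$. If this is true for $\lambda=0$ and $\lambda=\lambda_0$, then Remark 3.1 and Theorem 4.7 give weak convergence to a global minimizer, although $L^1(0,1)$ is not reflexive.
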